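# A Short Proof of the Sharp Quadratic Convergence of the Full Nesterov–Todd Step for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Wang, Kong, Tao and Lesaja states that, in symmetric optimization, a full Nesterov–Todd step from a strictly feasible point with proximity $\delta<1$ is strictly feasible and has proximity at most $\delta^2/\sqrt{2(1-\delta^4)}$. We give a short proof that is valid in every Euclidean Jordan algebra. It rests on one inequality, obtained from the definition of the inverse and the Cauchy–Schwarz inequality. No estimate for the eigenvalues of a Jordan product and no majorization result is needed. The iteration bound of the feasible method, started near the central path, is then deduced.

## 1 Introduction

In symmetric optimization (SO), the objective and the equality constraints are linear and the variable ranges over a symmetric cone. Linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO) all have this form. Nesterov and Todd [1,2] introduced the primal-dual scaling on which many interior-point methods (IPMs) for SO are built. The treatment of such methods by Euclidean Jordan algebras (EJAs) was developed by Faybusovich [3] and by Schmieta and Alizadeh [4], among others.

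The analysis of a full-step IPM depends on bounding the proximity $\delta^+$ after a step in terms of the proximity $\delta<1$ before it. For LO, Roos et al. [5, Theorems II.50 and II.52] proved the two estimates

$$\delta^+\le\frac{\delta^2}{\sqrt{2(1-\delta^2)}}\qquad\text{and}\qquad\delta^+\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.$$

Gu et al. [6] carried the first over to the full Nesterov–Todd (NT) step for SO. The second was extended to SDO in [7], and to SO by Wang, Kong, Tao and Lesaja [8, Theorem 3.2]. It enlarges the region in which $\delta^+\le\delta^2$ is guaranteed from $\delta\le 1/\sqrt2$ to $\delta\le1/\sqrt[4]2$.

The proof in [8] is a reduction to the LO argument. Strict feasibility is quoted from [6]. A similarity theorem [9] expresses $\delta^+$ through $P(u)^{1/2}z$, where $u,z$ are the new iterates in scaled form and $P$ is the quadratic representation. This element is replaced by the Jordan product $u\circ z$ by means of the inequality

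$$\operatorname{tr}\big((P(u)^{1/2}z)^{-1}\big)\le\operatorname{tr}\big((u\circ z)^{-1}\big).\tag{1}$$

Finally, the eigenvalues of $u\circ z-e$ are bounded in the $\ell_\infty$- and $\ell_1$-norms, separated by sign, and inserted into a scalar lemma from [5].

Inequality (1) itself needs an argument. In [8, Corollary 3.1] it is stated without proof, and in the direction opposite to the one used. When $u$, $z$ and $u\circ z$ lie in the interior of the cone, it follows from a majorization theorem of Gowda [10, Theorem 4.2], proved with doubly stochastic transformations. That paper also records an earlier case-by-case proof for simple algebras and generalizes the $\ell_1$-bound.

The aim of this paper is to prove the theorem of [8] without any of these steps. We write the new scaled iterates as $h+q$ and $h-q$, where every eigenvalue of $h$ is at least $1$ and $q$ has norm $\delta$. Strict feasibility is then immediate, and the bound on $\delta^+$ follows from a direct estimate of $\langle(h+q)^{-1},(h-q)^{-1}\rangle$.

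We have not found this estimate (Lemma 2.2) in the literature. The other ingredients are known. Working with the sum and the difference of the scaled directions is a standard device (see, e.g., [5,11,12]). The formula for the proximity in Lemma 3.1 underlies the gradient proximity measure of [2] and the divergence of [13]. The passage from quadratic convergence to the iteration bound follows [5,8].

Section 2 lists the textbook facts on EJAs that we use and proves the key estimate. Section 3 describes the method and gives its analysis. Section 4 contains closing remarks.

## 2 Preliminaries

Let $(\mathcal V,\circ)$ be an EJA of rank $r$ with identity $e$, and let $\mathcal K=\{x^2:x\in\mathcal V\}$. We write $x\succeq_{\mathcal K}s$ for $x-s\in\mathcal K$, and put

$$\langle x,s\rangle:=\operatorname{tr}(x\circ s),\quad\|x\|_F:=\sqrt{\langle x,x\rangle},\quad L(x)s:=x\circ s,\quad P(x):=2L(x)^2-L(x^2).$$

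The following basic facts can be found in [14]. The cone $\mathcal K$ is self-dual, and each $L(x)$ is self-adjoint:

$$\langle x\circ u,z\rangle=\langle u,x\circ z\rangle.\tag{2}$$

Every $x\in\mathcal V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$ with respect to a Jordan frame $\{c_1,\dots,c_r\}$ [14, Theorem III.1.2]. Powers of $x$, including the inverse, are formed eigenvalue by eigenvalue. One has $\operatorname{tr}(x)=\sum_i\lambda_i(x)$ and $\|x\|_F^2=\sum_i\lambda_i(x)^2$. The element $x$ lies in $\mathcal K$ (respectively, $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (respectively, positive).

Since $\langle L(x)z,z\rangle=\langle x,z^2\rangle$, self-duality shows that the spectrum of $L(x)$ lies in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. Consequently, for all $x,z\in\mathcal V$,

$$\|x\circ z\|_F\le\max_i|\lambda_i(x)|\,\|z\|_F\le\|x\|_F\|z\|_F,\tag{3}$$

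$$\|x\circ z\|_F\ge\|z\|_F\quad\text{if }x\succeq_{\mathcal K}e.\tag{4}$$

The next lemma contains all that the analysis needs about the quadratic representation.

**Lemma 2.1** (Propositions II.3.1, II.3.3 and III.2.2 in [14]) *Let $w\in\operatorname{int}\mathcal K$ and $T:=P(w^{1/2})=P(w)^{1/2}$. Then $T$ is self-adjoint and invertible, it maps $\operatorname{int}\mathcal K$ onto itself, and $(T^{\pm1}z)^{-1}=T^{\mp1}z^{-1}$ for $z\in\operatorname{int}\mathcal K$.*

In particular, for $u,z\in\operatorname{int}\mathcal K$,

$$\langle Tu,T^{-1}z\rangle=\langle u,z\rangle,\qquad\big\langle(Tu)^{-1},(T^{-1}z)^{-1}\big\rangle=\langle u^{-1},z^{-1}\rangle.\tag{5}$$

We now prove the key estimate.

**Lemma 2.2** *Let $h,q\in\mathcal V$ with $h\succeq_{\mathcal K}e$ and $\delta:=\|q\|_F<1$. Then $h\pm q\in\operatorname{int}\mathcal K$ and*

$$\big\langle(h+q)^{-1},(h-q)^{-1}\big\rangle\le\|h^{-1}\|_F^2+\frac{\delta^2}{1-\delta^2}.$$

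*Proof* The first claim holds because $h\pm q\succeq_{\mathcal K}(1-\delta)e$. Define $f,g\in\mathcal V$ by the two equations

$$(h\pm q)^{-1}=h^{-1}+f\mp g.$$

Adding the two identities $(h\pm q)\circ(h^{-1}+f\mp g)=e$ gives

$$h\circ f=q\circ g.$$

Hence, by (4) and (3),

$$\|f\|_F\le\|h\circ f\|_F=\|q\circ g\|_F\le\delta\|g\|_F.$$

The eigenvalues of $h^{-2}$ lie in $(0,1]$, so $\|h^{-2}\circ q\|_F\le\delta$ by (3). By (2) and the Cauchy–Schwarz inequality,

$$\langle h^{-1},f\rangle=\langle h^{-2},h\circ f\rangle=\langle h^{-2},q\circ g\rangle=\langle h^{-2}\circ q,g\rangle\le\delta\|g\|_F.$$

These two bounds yield

$$\big\langle(h+q)^{-1},(h-q)^{-1}\big\rangle=\|h^{-1}+f\|_F^2-\|g\|_F^2\le\|h^{-1}\|_F^2+2\delta\|g\|_F-(1-\delta^2)\|g\|_F^2.$$

The lemma follows, since the maximum of $2\delta t-(1-\delta^2)t^2$ over $t\in\mathbb R$ is $\delta^2/(1-\delta^2)$. □

## 3 The Feasible Interior-Point Method with Full Nesterov–Todd Steps

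This section recalls the method of [6,8], proves the quadratic convergence theorem, and derives the iteration bound.

### 3.1 The Primal and Dual SO Problems

Let $A:\mathcal V\to\mathbb R^m$ be a surjective linear map with adjoint $A^{\mathrm T}$, and let $b\in\mathbb R^m$ and $c\in\mathcal V$. The problems to be solved are

$$\text{(SOP)}\qquad\min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},$$

$$\text{(SOD)}\qquad\max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\in\mathcal K\}.$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies both linear equations and $x,s\in\operatorname{int}\mathcal K$. Its duality gap is $\langle x,s\rangle$.

### 3.2 A Description of the Full NT-Step Feasible IPM

Let $x,s\in\operatorname{int}\mathcal K$ and $\mu>0$. The NT-scaling point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ (see [1,3]). With $T:=P(w)^{1/2}$, the variance vector and the proximity measure are

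$$v:=\frac{T^{-1}x}{\sqrt\mu}=\frac{Ts}{\sqrt\mu}\in\operatorname{int}\mathcal K,\qquad\delta(x,s;\mu):=\frac12\|v^{-1}-v\|_F.\tag{6}$$

At a strictly feasible triple, the NT-direction is given by $\Delta x=\sqrt\mu\,Td_x$, $\Delta s=\sqrt\mu\,T^{-1}d_s$ and

$$A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta s=0,\qquad d_x+d_s=v^{-1}-v.\tag{7}$$

The first two equations place $d_x$ in the kernel of $AT$ and $d_s$ in its orthogonal complement. Thus (7) has exactly one solution, and $\langle d_x,d_s\rangle=0$. The full NT-step leads to

$$x^+:=x+\Delta x=\sqrt\mu\,T(v+d_x),\quad y^+:=y+\Delta y,\quad s^+:=s+\Delta s=\sqrt\mu\,T^{-1}(v+d_s).\tag{8}$$

By (7), this triple again satisfies the linear equations of (SOP) and (SOD).

The method alternates full NT-steps with reductions of $\mu$. We allow either of two stopping tests: $r\mu<\varepsilon$, as in [8], or $\langle x,s\rangle\le\varepsilon$.

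> **Input:** parameters $\tau,\theta\in(0,1)$ and $\varepsilon>0$; a strictly feasible $(x^0,y^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le\tau$, where $\mu^0:=\langle x^0,s^0\rangle/r$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **while** the stopping test is not met **do**
>
> > replace $(x,y,s)$ by $(x^+,y^+,s^+)$ from (7) and (8);
> >
> > replace $\mu$ by $(1-\theta)\mu$.
>
> **end**

### 3.3 Convergence and Complexity Analysis

We first remove the scaling point from the proximity measure, so that the scaling point of the new iterate is never needed.

**Lemma 3.1** *For all $x,s\in\operatorname{int}\mathcal K$ and $\mu>0$,*

$$4\delta(x,s;\mu)^2=\frac{\langle x,s\rangle}{\mu}+\mu\langle x^{-1},s^{-1}\rangle-2r.$$

*Proof* By (6), the left-hand side equals $\|v\|_F^2+\|v^{-1}\|_F^2-2r$. Now apply (5) with $u=z=v$. □

The following is the main theorem of [8], together with the value of the new duality gap [6, Lemma 3.4].

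**Theorem 3.1** *Let $(x,y,s)$ be strictly feasible, $\mu>0$ and $\delta:=\delta(x,s;\mu)<1$. Then $(x^+,y^+,s^+)$ is strictly feasible, $\langle x^+,s^+\rangle=r\mu$, and*

$$\delta(x^+,s^+;\mu)\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.$$

*In particular, $\delta(x^+,s^+;\mu)\le\delta^2$ whenever $\delta\le1/\sqrt[4]2$.*

*Proof* Put

$$p:=\frac{d_x+d_s}2=\frac{v^{-1}-v}2,\qquad q:=\frac{d_x-d_s}2,\qquad h:=v+p=\frac{v^{-1}+v}2.$$

Since $\langle d_x,d_s\rangle=0$, we have $\|q\|_F=\|p\|_F=\delta$. The spectral decomposition of $v$ shows that $h\succeq_{\mathcal K}e$ and $h^2=e+p^2$. By (8),

$$x^+=\sqrt\mu\,T(h+q),\qquad s^+=\sqrt\mu\,T^{-1}(h-q).$$

Lemmas 2.2 and 2.1 give $x^+,s^+\in\operatorname{int}\mathcal K$, and (5) gives

$$\langle x^+,s^+\rangle=\mu\big(\|h\|_F^2-\|q\|_F^2\big)=\mu(r+\delta^2-\delta^2)=r\mu.$$

The numbers $\lambda_i(p)^2$ sum to $\delta^2$, so each is at most $\delta^2$ and

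$$\|h^{-1}\|_F^2=\operatorname{tr}\big((e+p^2)^{-1}\big)=r-\sum_{i=1}^r\frac{\lambda_i(p)^2}{1+\lambda_i(p)^2}\le r-\frac{\delta^2}{1+\delta^2}.$$

Applying Lemma 3.1 to $(x^+,s^+)$, then (5), and then Lemma 2.2, we obtain

$$4\delta(x^+,s^+;\mu)^2=\big\langle(h+q)^{-1},(h-q)^{-1}\big\rangle-r\le\frac{\delta^2}{1-\delta^2}-\frac{\delta^2}{1+\delta^2}=\frac{2\delta^4}{1-\delta^4}.$$

This is the asserted bound. If $\delta\le1/\sqrt[4]2$, then $2(1-\delta^4)\ge1$, which gives the last claim. □

**Remark 3.1** The bound is attained for every $\delta\in[0,1)$ in every EJA of rank $r\ge2$. Fix a Jordan frame and take

$$\mu=1,\qquad x=s=v=\big(\sqrt{1+\delta^2}-\delta\big)c_1+c_2+\dots+c_r,\qquad Az=\langle c_1-c_2,z\rangle,$$

with $b=Ax$, $c=s$ and $y=0$. Then $T$ is the identity, $d_x=\delta(c_1+c_2)$ and $d_s=\delta(c_1-c_2)$. Lemma 3.1 gives $4\delta(x^+,s^+;1)^2=(1+\delta^2)^{-1}+(1-\delta^2)^{-1}-2=2\delta^4/(1-\delta^4)$.

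The remaining arguments are those of [5,8] and are included for completeness. We first show that an iteration preserves the neighbourhood.

**Corollary 3.1** *Let $(x,y,s)$ be strictly feasible with $\delta(x,s;\mu)\le1/\sqrt[4]2$, and let $\mu^+=(1-\theta)\mu$ with $\theta=1/\sqrt{2r}$. Then $\delta(x^+,s^+;\mu^+)<1/\sqrt[4]2$.*

*Proof* Write $\eta:=\delta(x^+,s^+;\mu)$. Theorem 3.1 gives $\eta^2\le1/2$ and $\langle x^+,s^+\rangle=r\mu$, so $\mu\langle(x^+)^{-1},(s^+)^{-1}\rangle=r+4\eta^2$ by Lemma 3.1. The same lemma, applied with $\mu^+$, yields

$$\delta(x^+,s^+;\mu^+)^2=(1-\theta)\eta^2+\frac{r\theta^2}{4(1-\theta)}\le\frac{1-\theta}2+\frac1{8(1-\theta)}=\frac58-\frac{\theta(3-4\theta)}{8(1-\theta)}.$$

As $\theta\le1/\sqrt2<3/4$, the last expression is less than $5/8$, and $5/8<1/\sqrt2$. □

**Theorem 3.2** *Let $\tau=1/\sqrt[4]2$ and $\theta=1/\sqrt{2r}$. Let $(x^0,y^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu^0)\le\tau$, where $\mu^0=\langle x^0,s^0\rangle/r$. For $0<\varepsilon<\langle x^0,s^0\rangle$, put*

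$$\Lambda:=\log\frac{\langle x^0,s^0\rangle}{\varepsilon},\qquad N:=\big\lceil\sqrt{2r}\,\Lambda\big\rceil.$$

*Then all iterates are strictly feasible and satisfy $\delta(x,s;\mu)\le\tau$. Moreover:*

(i) *the test $r\mu<\varepsilon$ is met after at most $N$ iterations;*

(ii) *the test $\langle x,s\rangle\le\varepsilon$ is met after at most $N+1$ iterations, and after at most $N$ iterations if $\Lambda\ge3$.*

*Proof* The first assertion follows by induction from Theorem 3.1 and Corollary 3.1. After $k\ge1$ iterations,

$$r\mu^k=(1-\theta)^k\langle x^0,s^0\rangle,\qquad\langle x^k,s^k\rangle=r\mu^{k-1}.$$

We have $-\log(1-\theta)\ge\theta+\theta^2/2$ and $N\theta\ge\Lambda$. Hence $r\mu^N<\varepsilon$, which proves (i) and the first part of (ii). If $\Lambda\ge3$, then

$$-(N-1)\log(1-\theta)\ge(\Lambda-\theta)\Big(1+\frac\theta2\Big)=\Lambda+\frac\theta2(\Lambda-2-\theta)\ge\Lambda,$$

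and therefore $\langle x^N,s^N\rangle=r\mu^{N-1}\le\varepsilon$. □

**Remark 3.2** Theorem 3.4 of [8] states the count $\sqrt{2r}\,\Lambda$, for $r\ge2$, without distinguishing the two tests. The additional step in (ii) cannot be dropped for all $\varepsilon$. Indeed, if $0<\Lambda\le\theta$, then $N=1$, while the first step leaves the duality gap equal to $r\mu^0>\varepsilon$.

## 4 Conclusions

We have proved the quadratic convergence theorem of [8] with the same constant, on the whole range $\delta<1$, and for every symmetric cone. Apart from textbook properties of EJAs and the NT scaling, the proof uses only Lemma 2.2. That lemma takes the place of the separate feasibility argument, the similarity theorem, the trace inequality (1), the eigenvalue bounds for the Jordan product and the scalar lemma from LO.

The orthogonality of $d_x$ and $d_s$ enters the proof of Theorem 3.1 only through $\|q\|_F=\|p\|_F$, and Lemma 2.2 does not involve it. It would therefore be natural to try the same lemma on infeasible IPMs and on complementarity problems over symmetric cones, where the scaled directions need not be orthogonal.
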